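# Support Bases Beyond Thresholds: When Do Multiple Polynomial Attentions Help?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Polynomial attention replaces the exponential in softmax attention by a power. Aliakbarpour, Braverman, Yin and Zhang approximate softmax attention with entries as large as $B$ by a sum of polynomial attentions of degree about $B^2/\log n$, one for each block of a *multi-threshold support basis*. We study how far this degree can be lowered.

We show that thresholds essentially cannot lower it. At inverse-polynomial error, in dimension $O(\log^2 n)$ and for $B$ up to a fixed power of $n$, every partition into blocks needs degree $\Omega(B^2/\log^2 n)$. This holds even with $n^{\Omega(1)}$ blocks and $n^{\Omega(1)}$ features, all chosen after seeing the input. We then construct a support basis whose pieces are not blocks. For polynomially large entries and polylogarithmic dimension, it reaches degree $n^{\delta}$, for any fixed $\delta>0$, with polylogarithmically many terms and features. Together, these results separate one polynomial attention from many by a superpolynomial gap. In large fixed dimension, we also determine when subpolynomial size is possible. All results are unconditional.

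## 1 Introduction

Large language models are built from softmax attention [VSP+17]. On $n$ tokens, an attention layer forms an $n\times n$ matrix of exponentiated query–key inner products. Much of the theory of efficient attention looks for compact descriptions of this matrix.

When the entries of the queries and keys are small, low rank is enough [AS23]. For larger entries, one can use an entrywise power of a low-rank matrix. This is *polynomial attention*, which performs well in experiments [KMZ24]. Aliakbarpour, Braverman, Yin and Zhang [ABYZ25] explain this performance by approximating softmax attention with a sum of polynomial attentions, and they argue that several terms are better than one. Their argument compares two upper bounds. It leaves open whether one term is really weaker, and how much more terms can gain.

**Organization.** Section 1.1 defines the model and recalls the earlier approach. Section 1.2 states our results.

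### 1.1 Problem Setup and Prior Approaches

**Definition 1.1 (Softmax attention).** For $Q,K\in\mathbb R^{n\times d}$, let $A=\exp(QK^\top/d)$, taken entrywise, and $D=\mathrm{diag}(A\mathbf 1_n)$. The attention output on values $V$ is $D^{-1}AV$. For $B\ge1$, the input is *$B$-bounded* if $\|Q\|_\infty,\|K\|_\infty\le B$.

**Definition 1.2 (Sum of polynomial attentions).** An *$(m,r,p)$-sum* is a matrix
$$\widetilde A=\sum_{h=1}^m\big(U_hW_h^\top\big)^{\circ p_h},$$
where $U_h,W_h$ have $r$ columns and each $p_h\le p$ is a positive even integer. We call $r$ the number of *features*, $p$ the *degree*, and $\max\{m,r,p\}$ the *size*.

The *block* of term $h$ is the set of pairs $(i,j)$ for which row $i$ of $U_h$ and row $j$ of $W_h$ are both nonzero. The *overlap* is the largest number of blocks containing a common pair.

**Definition 1.3 (Error).** Suppose $\widetilde D=\mathrm{diag}(\widetilde A\mathbf 1_n)$ is invertible. The *error of row $i$* is the $\ell_1$ norm of row $i$ of $\widetilde D^{-1}\widetilde A-D^{-1}A$. The *error* is the largest row error.

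Thus the error is at most $\epsilon$ exactly when $\|\widetilde D^{-1}\widetilde AV-D^{-1}AV\|_\infty\le\epsilon\|V\|_\infty$ for every $V$.

The construction of [ABYZ25] sorts queries and keys into buckets by magnitude and assigns one term to each pair of buckets. The terms have disjoint supports, which makes them a *support basis*. The supports are blocks, so the overlap is $1$. For $d=O(\log n)$, the construction has $n^{o(1)}$ features and degree about $B^2/\log n$. This raises the question:

> *Can better thresholds, better blocks or better features lower the degree?*

### 1.2 Our Results

**Contribution 1: A Nearly Tight Lower Bound for Block Partitions.** We show that they cannot, apart from lower-order factors.

**Theorem 1.4 (Informal version of Theorem B.3).** *Let $n$ be large, $d\ge4$, and let $B$ be an integer with $4\sqrt{\ln n}\le B\le n^{1/50}$. There is a $B$-bounded input on which every $(m,r,p)$-sum with overlap $\tau$, error at most $n^{-2}$ and $(2mr)^\tau\le n^{1/25}$ satisfies*
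$$p^\tau=\Omega\left(\frac{B^2}{\tau^2\,d\,n^{4/\sqrt d}}\right).$$

For $\tau=1$ and $d=\lceil\log^2n\rceil$, this gives $p=\Omega(B^2/\log^2n)$. For $\tau=1$, $d=\Theta(\log n)$ and $B=n^{\Omega(1)}$, it gives $p\ge B^{2-o(1)}$. In these dimensions, when $B=n^{\Omega(1)}$, a single term of degree $O(B^2)$ with $d^{O(1)}$ features already suffices (Lemma A.3). So blocks do not improve the exponent of $B$.

The lower bound also holds for the average row error. It does weaken as the overlap grows, which suggests a second question:

> *Can a support basis that is not made of blocks do better?*

**Contribution 2: A Support Basis of Subpolynomial Size.** We group entries by the carries that occur when their logits are added up digit by digit.

**Theorem 1.5 (Informal version of Theorem C.2).** *Let $d\le\mathrm{polylog}(n)$ and $B,1/\epsilon\le\mathrm{poly}(n)$. For every integer $1\le t\le\log n$, every $B$-bounded input has an $(m,r,p)$-sum of error at most $\epsilon$ with*
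$$m,r\le(\log n)^{O(t)},\qquad p\le n^{O(1/t)}\,\mathrm{polylog}(n).$$

Taking $t\approx\sqrt{\log n/\log\log n}$ gives size $\exp(O(\sqrt{\log n\log\log n}))$. On the inputs of Theorem 1.4 with $d=\Theta(\log n)$ and $B=n^{\Omega(1)}$, a single term or any block partition needs size $n^{\Omega(1)}$. So multiple polynomial attentions are much stronger than one, as [ABYZ25] suggested, but thresholds cannot provide this gain.

**Contribution 3: A Dichotomy in Fixed Dimension.** The lower bound uses both high accuracy and small overlap. Neither can be dropped.

**Theorem 1.6.** *Fix $d\ge10^4$ and let $B=n^{\Theta(1)}$. Let $S$ be the smallest size that achieves error $\epsilon$ with overlap at most $\tau$ on every $B$-bounded input.*

1. *If $\epsilon=n^{-\Theta(1)}$ and $\tau$ is constant, then $S\ge n^{\Omega(1/\tau)}$.*
2. *If $\epsilon=n^{-\Theta(1)}$ and $\tau$ is a large constant, then $S\le n^{O(\log\log\tau/\log\tau)}$. If $\tau\to\infty$, however slowly, then $S=n^{o(1)}$.*
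3. *If $\epsilon=n^{-o(1)}$, then $S=n^{o(1)}$, and a single term suffices.*

**Contribution 4: The Row Maximum Matters.** In Theorem 1.5, the features of a key depend only on that key. The features of a query depend only on that query and its largest logit. Without this one extra number, additional terms do not help.

**Theorem 1.7 (Informal version of Theorem E.1).** *Let $d=\Omega(\log n)$. If the feature maps are fixed in advance and achieve error $0.1$ on all $B$-bounded inputs, then $p=\Omega(B^2/\log n)$ whenever $m,r\le\mathrm{poly}(n)$, at any overlap.*

These are results about representation. They do not give a subquadratic algorithm, since the row maxima and the sum itself may be expensive to compute. The dependence on $\tau$ in Theorem 1.6 is not tight, and sums with negative coefficients are not covered.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|M\|_\infty$ for the largest absolute entry and $\|M\|$ for the spectral norm. Scalar functions, inequalities and the addition of constants act entrywise on matrices. We set $\mathbf e(v)=e^{2\pi\sqrt{-1}\,v}$ and $\mathrm{sinc}(v)=\sin(\pi v)/(\pi v)$.

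**Roadmap.** Section 2 discusses related work and Section 3 outlines the arguments. Complete proofs are in the appendix.

## 2 Related Work

**Attention Approximation.** Conditional running-time lower bounds appear in [AS23, GHS+25, HAP+26]. They do not limit the size of a representation. Sui, Zhang and Tang [SZT26] bound ordinary rank under the error measure of Definition 1.3. Rank says little about our model, because an entrywise power can have full rank once $p$ and $r$ are logarithmic in $n$. Gillis et al. [GSSV26] study the complexity of entrywise power factorization.

Opazo [Opa26] proves feature-rank lower bounds for nonnegative kernel attention by chaining comparisons between keys and extracting a near-identity matrix. Theorem 1.7 adapts that argument to sums of powers. The argument needs one feature map to serve many inputs, so it does not give Theorem 1.4.

**Margins and Discrepancy.** Low-dimensional threshold matrices can have polynomially small discrepancy [HHL20], and halfspaces can be hard to approximate by rational functions [She21]. These are the closest precedents for Lemma B.1. Our version places the rank only in a negligible additive term, which is how we obtain the exponent $2$ in $B^2$. Adding rational approximations and clearing denominators, as in Lemma B.2, is the method of Beigel, Reingold and Spielman [BRS95].

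**Carries and Probabilistic Rank.** Abboud, Lewi and Williams [ALW14] guess carries and check them by a sum of squares in reductions from $k$-SUM. We use this device in Theorem 1.5. Part 3 of Theorem 1.6 combines random Fourier features [RR07] with an idea of Alman and Williams [AW17]: a polynomial need only be correct on the short range where a sum concentrates.

## 3 Technique Overview

### 3.1 Limitations of Block Partitions

In our hard input the logits are $-s^2/16$, where $s$ is a scaled inner product minus an integer offset. The value $s$ ranges over $[-B,B]$, and the attention weights form a peak of constant width at $s=0$.

A sum of degree $p$ and overlap $\tau$ yields a bounded low-rank matrix that separates this peak from its surroundings with margin about $p^{-\tau}$. However, a low-rank matrix has almost no correlation with rapid oscillations in $s$. Averaged as a function of $s$, it varies only on a scale close to $B$. Its second difference across the peak is therefore at most about $B^{-2}$, which forces $p^\tau\gtrsim B^2$.

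### 3.2 The Carry Support Basis

**Divide: Partition by Digit Sums.** We write each logit as a short sum of simple pieces and round the pieces. We then expand them into $t$ digits and add digit by digit, without carrying. The resulting $t$ digit sums determine the rounded logit. Few such vectors correspond to logits near the row maximum, and each one defines a class of entries.

**Conquer: Shrink the Logit Range.** A sum of $t$ squares tests membership in a class. This test has low rank and range about $B^{4/t}$. Inside a class, the rounded logit is a known constant, so only the small remainder has to be represented. Each class thus becomes a softmax matrix with a short logit range, which needs only a small degree.

---

# Appendix

**Roadmap.** Appendix A collects basic tools. Appendices B, C, D and E prove Theorems 1.4, 1.5, 1.6 and 1.7, respectively.

## A Preliminaries

Throughout, $n\ge3$ and $0<\epsilon<1$. For a $B$-bounded input, define
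$$\mu_i=\max_j\langle Q_{i,*},K_{j,*}\rangle/d,\qquad X_{ij}=\mu_i-\langle Q_{i,*},K_{j,*}\rangle/d.$$
Then $0\le X\le2B^2$ and $\mathrm{rank}(X)\le d+1$. The matrix $e^{-X}$ is a row rescaling of $A$, and its row sums are at least $1$.

**Fact A.1.** Rank is subadditive under sums and submultiplicative under entrywise products. Rescaling rows by positive numbers or passing to a submatrix does not increase $m,r,p$ or the overlap of a sum.

To rescale row $i$ by $\lambda$, multiply row $i$ of each $U_h$ by $\lambda^{1/p_h}$.

**Fact A.2.** If $a\ne0$ and $\|a-b\|_1\le\frac\epsilon2\|a\|_1$, then $b\neq0$ and $\big\|a/\|a\|_1-b/\|b\|_1\big\|_1\le\epsilon$.

This is the triangle inequality through $b/\|a\|_1$. In particular, a sum within $\epsilon/(2n)$ of $e^{-X}$ in every entry has error at most $\epsilon$.

**Lemma A.3 (From exponentials to powers).** *Let $p$ be a positive even integer and $t\ge1$ an integer. If $0\le M\le p$ and $\mathrm{rank}(M)\le\rho$, then some $M'$ of rank at most $(\rho+1)^{2t}$ satisfies $\|(M')^{\circ p}-e^{-M}\|_\infty\le3p^{-t}$.*

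*Proof.* Let $T$ be the Taylor polynomial of $e^{-v}$ of degree $2t-1$, and let $M'=T(M/p)$. The rank bound follows from Fact A.1. On $[0,1]$ we have $0\le T(v)\le e^{-v}\le T(v)+v^{2t}/(2t)!$. For $x\in[0,p]$,
$$0\le e^{-x}-T(x/p)^p\le p\,e^{-x+x/p}\,\frac{(x/p)^{2t}}{(2t)!}\le e\,p^{1-2t}\le3p^{-t},$$
where the second step is the mean value theorem and the third uses $x^{2t}/(2t)!\le e^x$. ∎

Applying this to $M=X$ gives the single term of degree $O(B^2)$ mentioned after Theorem 1.4.

**Lemma A.4 (Digits).** *Let $b\ge2$ and $u\ge1$ be integers and $L=(d+1)u$. There are integers $\delta_{ia}\in(-b,b)$ and reals $w_{ja}$ such that*
$$\Big|X_{ij}-\sum_{a=1}^L\delta_{ia}w_{ja}\Big|\le2B^2b^{-u}.$$
*Here $\delta_{ia}$ depends only on $(Q_{i,*},\mu_i)$, and $w_{ja}$ only on $K_{j,*}$.*

*Proof.* We have $X_{ij}=\langle x_i,y_j\rangle$ for $x_i=(Q_{i,*}/B,\ \mu_i/B^2)\in[-1,1]^{d+1}$ and $y_j=(-BK_{j,*}/d,\ B^2)$. Expand the absolute value of each coordinate of $x_i$ to $u$ digits in base $b$, and give the digits the sign of the coordinate. Each coordinate changes by at most $b^{-u}$, and $\|y_j\|_1\le2B^2$. ∎

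## B Degree Lower Bound for Sums with Small Overlap

Appendix B.1 shows that low-rank matrices cannot detect a narrow peak. Appendix B.2 turns a sum of polynomial attentions into a low-rank detector. Appendix B.3 combines the two.

### B.1 Low-Rank Matrices Have No Sharp Peaks

**Lemma B.1.** *There is an absolute constant $C$ such that, for all positive integers $k,B,N$, some points $x_1,\dots,x_N,y_1,\dots,y_N\in[0,1]^k$ have the following property. Define*
$$s_{i,(j,z)}=B\langle x_i,y_j\rangle/k-z\qquad(i,j\in[N],\ z\in\{0,\dots,B\}).$$
*Let $a>2$ and $\gamma>0$. Let $\Phi$ be a real matrix with the same indices, with $\|\Phi\|_\infty\le1$ and rank at most $R$. Suppose $\Phi\ge\gamma$ wherever $|s|\le1$, and $\Phi\le0$ wherever $|s|\ge a-1$. Then*
$$\gamma\le C\left(\frac{akN^{1/k}}{B}\right)^2+\frac{6B\sqrt R}{N^{1/4}}.$$

*Proof.* **Choice of the points.** Draw all points independently and uniformly. Put $w=kN^{1/k}/B$. For real $\omega$, let $\xi=\omega B/k$ and define the $N\times N$ matrix $(E_\omega)_{ij}=\mathbf e(\xi\langle x_i,y_j\rangle)$. Then
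$$\|E_\omega\|^4\le\mathrm{tr}\big((E_\omega E_\omega^*)^2\big)=\sum_{i,i',j,j'}\mathbf e\big(\xi\langle x_i-x_{i'},y_j-y_{j'}\rangle\big).$$
At most $2N^3$ summands have $i=i'$ or $j=j'$. The expectation of any other summand is the $k$-th power of
$$\mathbb E_{x,x'\in[0,1]}\,\mathrm{sinc}^2\big(\xi(x-x')\big)\le1/|\xi|,$$
because $x-x'$ has density at most $1$ and $\int\mathrm{sinc}^2=1$.

For $|\omega|\ge w$ we have $|\xi|^k\ge N$, so $\mathbb E\|E_\omega\|^4\le3N^3$. By Jensen's inequality and Fubini's theorem, we can fix the points so that
$$\int_{|\omega|\ge w}\mathrm{sinc}^2(\omega)\,\frac{\|E_\omega\|}{N}\,\mathrm d\omega\le(3/N)^{1/4}.\tag{1}$$
This choice does not depend on $\Phi$, $a$ or $R$.

**A second difference.** For a function $f$ on $\mathbb R$, define
$$\mathcal T(f)=\frac1{N^2}\sum_{i,j,z}\Phi_{i,(j,z)}\,f(s_{i,(j,z)}).$$
Let $\mathrm{tri}(v)=\max\{0,1-|v|\}$, whose Fourier transform is $\mathrm{sinc}^2$, and put
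$$\psi(v)=2\,\mathrm{tri}(v)-\mathrm{tri}(v-a)-\mathrm{tri}(v+a).$$
For $v\in[0,B]$ we have $\sum_{z=0}^B\mathrm{tri}(v-z)=1$. The two sign conditions on $\Phi$ therefore give
$$\mathcal T(\psi)\ge2\gamma.\tag{2}$$

Fix a real even Schwartz function $\kappa_0$ whose Fourier transform takes values in $[0,1]$ and equals $1$ on $[-1,1]$. Put $\kappa(v)=w\kappa_0(wv)$. We split $\psi$ into $\psi*\kappa$ and $\psi-\psi*\kappa$.

**Low frequencies.** We have $\psi*\kappa=\mathrm{tri}*f$, where $f=2\kappa-\kappa(\cdot-a)-\kappa(\cdot+a)$. Hence
$$|\mathcal T(\psi*\kappa)|\le\sup_v\sum_{z\in\mathbb Z}|(\mathrm{tri}*f)(v-z)|\le\|f\|_{L^1}\le a^2w^2\|\kappa_0''\|_{L^1},\tag{3}$$
where the first step uses $\|\Phi\|_\infty\le1$, the second uses that the integer translates of $\mathrm{tri}$ sum to $1$, and the third writes $f$ as a double integral of $\kappa''$.

**High frequencies.** For fixed $z$, the corresponding $N\times N$ submatrix of $\Phi$ has rank at most $R$ and Frobenius norm at most $N$. Its nuclear norm is thus at most $\sqrt R\,N$. By duality of the nuclear and spectral norms,
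$$|\mathcal T(\mathbf e(\omega\,\cdot))|\le(B+1)\sqrt R\,\|E_\omega\|/N.$$
The Fourier transform of $\psi-\psi*\kappa$ vanishes on $[-w,w]$ and is at most $4\,\mathrm{sinc}^2$ in absolute value. Fourier inversion and Eq. (1) give
$$|\mathcal T(\psi-\psi*\kappa)|\le4(B+1)\sqrt R\,(3/N)^{1/4}\le12B\sqrt R\,N^{-1/4}.\tag{4}$$
Combining Eqs. (2), (3) and (4) proves the lemma. ∎

### B.2 From a Sum of Powers to One Low-Rank Matrix

**Lemma B.2.** *Let $\widehat A$ be an $(m,r,p)$-sum with overlap at most $\tau$ and entries at most $1$. There is a matrix $\Phi$ with $\|\Phi\|_\infty\le1$ such that*

1. *$\Phi\ge1/(4\tau p^\tau)$ wherever $\widehat A\ge3/4$, and $\Phi\le0$ wherever $\widehat A\le2e^{-4\tau}$;*
2. *$\mathrm{rank}(\Phi)\le(2mr)^{2\tau}$.*

*Proof.* Let $q_h=p_h/2$ and $G_h=(U_hW_h^\top)^{\circ2}$. From here on, all operations are entrywise. We have $\widehat A=\sum_hG_h^{q_h}$, so $0\le G_h\le1$. Define
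$$H_h=1-\Big(1-\frac1{q_h}\Big)G_h,\qquad\rho_h=\frac{G_h}{q_hH_h},\qquad\Phi=\frac1\tau\Big(\sum_h\rho_h-\frac12\Big)\prod_hH_h.$$

**Proof of Part 1.** We always have $1/p\le H_h\le1$. Where $G_h=0$, we have $H_h=1$ and $\rho_h=0$. Elsewhere $1/\rho_h=1+q_h(1/G_h-1)$. Bernoulli's inequality and $\ln v\le v-1$ then give
$$G_h^{q_h}\le\rho_h\le\frac1{1+\ln(G_h^{-q_h})}\le1.\tag{5}$$
At each entry, at most $\tau$ of the $G_h$ are nonzero. So $\|\Phi\|_\infty\le1$ and $\prod_hH_h\ge p^{-\tau}$.

If $\widehat A\ge3/4$, the lower bound in Eq. (5) gives $\sum_h\rho_h\ge3/4$. If $\widehat A\le2e^{-4\tau}$, the upper bound gives $\rho_h\le1/(4\tau)$ for every $h$, so $\sum_h\rho_h\le1/4$.

**Proof of Part 2.** The denominators cancel, so $\Phi$ is a multilinear polynomial in $G_1,\dots,G_m$. Every monomial in more than $\tau$ variables is the zero matrix. There are at most $m^\ell$ monomials in $\ell$ variables, each of rank at most $r^{2\ell}$. Hence
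$$\mathrm{rank}(\Phi)\le\sum_{\ell=0}^\tau(mr^2)^\ell\le(2mr)^{2\tau}.\qquad∎$$

### B.3 Main Result

**Theorem B.3.** *There is an absolute constant $c>0$ with the following property. Let $d\ge4$ and $k=\lfloor\sqrt d/2\rfloor$. Let $B,N$ be integers with $B\ge4\sqrt{\ln n}$ and $B^{12}\le N\le\sqrt n$. There is a $B$-bounded input on which every $(m,r,p)$-sum with overlap at most $\tau$, average row error at most $N^{-3}$, and $B^{12}(2mr)^{6\tau}\le N$ satisfies*
$$p^\tau\ge\frac{c\,B^2}{\tau^2\,d\,N^{2/k}}.$$

Theorem 1.4 is the case $N=\lfloor\sqrt n\rfloor$, since $k\ge\sqrt d/4$.

*Proof.* **The input.** Take the points of Lemma B.1. Define vectors in $[-1,1]^{2k}$ by
$$\hat x_i=(x_i,\ \mathbf 1_k),\qquad\hat y_{j,z}=(y_j,\ -(z/B)\mathbf 1_k).$$
Their inner product is $k\,s_{i,(j,z)}/B$. Let $\alpha=B\sqrt d/(4k)\le B$. The queries are $\alpha\,\hat x_i\otimes\hat x_i$ and the keys are $-\alpha\,\hat y_{j,z}\otimes\hat y_{j,z}$, padded with zeros from dimension $4k^2$ to $d$. The corresponding entry of $A$ is $\exp(-s_{i,(j,z)}^2/16)$.

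To obtain $n$ queries, repeat each one at least $\lfloor n/N\rfloor$ times. There are $N(B+1)\le n$ keys so far. Fill the remaining positions with the key built from $y=0$ and $z=B$, whose weight is $e^{-B^2/16}\le1/n$. Every row sum of $A$ is then at most $(1+4\sqrt\pi)N+1\le10N$.

**Entrywise accuracy.** Each query has a copy with row error at most $2N\cdot N^{-3}$. Keep one such copy, and rescale its row of $\widetilde A$ to have the same sum as its row of $A$. Every entry is now within $\eta:=20/N$ of the entry of $A$. Since $N\ge B^{12}2^{6\tau}$, we have $\eta\le e^{-4\tau}$.

Divide by $1+\eta$ and delete the filler keys. By Fact A.1, the result $\widehat A$ is an $(m,r,p)$-sum of overlap at most $\tau$. It satisfies $\widehat A\le1$, and
$$\widehat A\ge\frac{e^{-1/16}-\eta}{1+\eta}\ge\frac34\quad\text{where }|s|\le1,\qquad\widehat A\le2e^{-4\tau}\quad\text{where }|s|\ge8\sqrt\tau.$$

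**Conclusion.** Apply Lemma B.2, and then Lemma B.1 with $a=1+8\sqrt\tau$. We get
$$\frac1{4\tau p^\tau}\le\frac{81C\tau k^2N^{2/k}}{B^2}+\frac{6B(2mr)^\tau}{N^{1/4}}\le\frac{81C\tau dN^{2/k}+6}{B^2},$$
where the second step uses $k^2\le d$ and $N^{1/4}\ge B^3(2mr)^\tau$. Rearranging completes the proof. ∎

## C Attention Approximation via the Carry Support Basis

Appendix C.1 splits $e^{-X}$ into pieces with short logit ranges. Appendix C.2 converts them into polynomial attentions.

### C.1 Additive Decomposition

Fix integers $t,u\ge1$ and set
$$L=(d+1)u,\quad b=\lceil(2B^2)^{1/u}\rceil,\quad\beta=\lceil(2B^2+L+3)^{1/t}\rceil,\quad m_0=(L+4)L^t.$$

**Lemma C.1.** *Let $\Lambda\ge1$. There are at most $m_0$ disjoint sets $\Omega_h\subseteq[n]^2$, whose union contains every pair with $X_{ij}\le\Lambda$, and matrices $X^{[h]}$ such that*

1. *$X^{[h]}=X$ on $\Omega_h$, and $X^{[h]}\ge\Lambda$ outside $\Omega_h$;*
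2. *$0\le X^{[h]}\le O(\Lambda tL^3\beta^2)$ and $\mathrm{rank}(X^{[h]})=O(tb^2L^2)$.*

*Proof.* **The classes.** Using Lemma A.4, define
$$Y^{(a)}_{ij}=\lfloor\delta_{ia}w_{ja}/\Lambda\rfloor,\qquad Y=\sum_{a=1}^LY^{(a)},\qquad F=X-\Lambda Y.$$
The error in Lemma A.4 is at most $1$, so $-1\le F\le L\Lambda+1$. It follows that $-L-1\le Y\le2B^2+1$. Moreover, $Y\le2$ wherever $X\le\Lambda$.

For $c=0,\dots,t-1$, let $Z^{(c)}$ be the sum, over $a\in[L]$, of the $c$-th base-$\beta$ digit of $Y^{(a)}\bmod\beta^t$. Then
$$0\le Z^{(c)}<L\beta,\qquad\sum_c\beta^cZ^{(c)}\equiv Y\pmod{\beta^t}.$$
Let $h$ range over the vectors in $\{0,\dots,L\beta-1\}^t$ for which $\sum_c\beta^ch_c$ is congruent modulo $\beta^t$ to some $y_h\in\{-L-1,\dots,2\}$. Define
$$\Omega_h=\{(i,j):Z^{(c)}_{ij}=h_c\text{ for all }c\}.$$
These sets are disjoint and cover all pairs with $X_{ij}\le\Lambda$.

There are $L+4$ choices of $y_h$. Given $y_h$ and $h_0,\dots,h_{c-1}$, the congruence modulo $\beta^{c+1}$ determines $h_c$ modulo $\beta$. This leaves at most $L$ choices of $h_c$. So there are at most $m_0$ classes.

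**Proof of Part 1.** Set
$$X^{[h]}=F+\Lambda y_h+(L+3)\Lambda\sum_{c=0}^{t-1}\big(Z^{(c)}-h_c\big)^{\circ2}.$$
On $\Omega_h$, the integers $Y$ and $y_h$ are congruent modulo $\beta^t$ and differ by less than $\beta^t$. They are therefore equal, and $X^{[h]}=X$. Outside $\Omega_h$ the sum of squares is at least $1$, so
$$X^{[h]}\ge-1-(L+1)\Lambda+(L+3)\Lambda\ge\Lambda.$$

**Proof of Part 2.** Nonnegativity follows from Part 1. The upper bound follows from $|Z^{(c)}-h_c|<L\beta$. Row $i$ of $Y^{(a)}$ depends only on $\delta_{ia}$, so any entrywise function of $Y^{(a)}$ has fewer than $2b$ distinct rows. Hence $Y$ and each $Z^{(c)}$ have rank at most $2bL$. Fact A.1 and $\mathrm{rank}(X)\le L$ give the rank bound. ∎

### C.2 Main Result

**Theorem C.2.** *With the parameters above, every $B$-bounded input has an $(m,r,p)$-sum of error at most $\epsilon$ with*
$$m\le(L+4)L^t,\qquad r\le(tbL)^{O(t)},\qquad p\le\big(tL\log(n/\epsilon)\big)^{O(1)}\,(B^4n/\epsilon)^{1/t}.$$

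*Proof.* **Proof of correctness.** Apply Lemma C.1 with $\Lambda=\ln(4nm_0/\epsilon)$. We claim that
$$\Big\|e^{-X}-\sum_he^{-X^{[h]}}\Big\|_\infty\le m_0e^{-\Lambda}=\frac\epsilon{4n}.$$
On $\Omega_h$, term $h$ equals $e^{-X}$ and each other term is at most $e^{-\Lambda}$. Outside all classes, both $e^{-X}$ and the sum lie in $[0,m_0e^{-\Lambda}]$. This proves the claim.

Let $p$ be the smallest even integer that is at least $(12nm_0/\epsilon)^{1/t}$ and at least the upper bound on $X^{[h]}$ in Lemma C.1. Lemma A.3 replaces each $e^{-X^{[h]}}$ by a $p$-th power. This adds entrywise error at most $3m_0p^{-t}\le\epsilon/(4n)$ in total. By Fact A.2, the error is at most $\epsilon$.

**Proof of the size bound.** Lemma A.3 gives $r\le O(tb^2L^2)^{2t}$. The bound on $p$ follows from $\beta^2=O(L^2B^{4/t})$, $m_0^{1/t}=O(L^2)$ and $\Lambda=O(t\log L+\log(n/\epsilon))$. ∎

Theorem 1.5 is the case $u=\lceil\log_2(2B^2)\rceil$, where $b=2$ and $L\le\mathrm{polylog}(n)$.

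All the factorizations above are explicit. The query features are polynomials in $Q_{i,*}$, $\mu_i$ and the indicators of the digit values $\delta_{ia}$. The key features are functions of $K_{j,*}$ alone.

## D The Dichotomy in Fixed Dimension

Appendix D.1 constructs a single term at moderate accuracy. Appendix D.2 proves Theorem 1.6.

### D.1 A Single Polynomial Attention

**Lemma D.1.** *Let $L=(d+1)\lceil\log_2(56B^2/\epsilon)\rceil$. There are $\lambda=O(1+\log(\epsilon^{-1}\log n))$ and $J=\Theta(\sqrt{L\lambda}+\lambda)$ such that every $B$-bounded input has a $(1,r,p)$-sum of error at most $\epsilon$ with $r,p\le(2+L/J)^{O(J)}$.*

*Proof.* Set
$$\eta=\epsilon/28,\qquad\Lambda=\ln(n/\eta),\qquad\Gamma=\Lambda^2/\eta,\qquad T=\lceil2\Gamma^2\eta^{-2}\ln(4n^2)\rceil,$$
$$\lambda=\ln(2T/\eta),\qquad g=\lceil\sqrt{L\lambda}+\lambda\rceil,\qquad J=40g+2.$$
Let $\sigma_i=\sum_je^{-X_{ij}}\ge1$. Lemma A.4 with $b=2$ gives $X'_{ij}=\sum_{a=1}^L\delta_{ia}w_{ja}$, where $\delta_{ia}\in\{-1,0,1\}$ and $\|X'-X\|_\infty\le\eta$.

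**Fourier features.** Draw $\omega_1,\dots,\omega_T$ independently from the Cauchy distribution with $\mathbb E\cos(2\pi\omega x)=e^{-|x|/\Gamma}$. Define
$$\Psi=\frac\Gamma T\sum_{c=1}^T\big(1-\cos(2\pi\omega_cX')\big)\ge0.$$
By Hoeffding's inequality and a union bound over the entries, we can fix the frequencies so that $\Psi$ is within $\eta$ of $\Gamma(1-e^{-|X'|/\Gamma})$. It is then within $2\eta$ of $\Gamma(1-e^{-X/\Gamma})$.

The function $\Gamma(1-e^{-x/\Gamma})$ is increasing and lies within $\eta$ of $x$ on $[0,\Lambda]$. So $|\Psi-X|\le3\eta$ where $X\le\Lambda$, and $\Psi\ge\Lambda-3\eta$ elsewhere. Summing over the two cases gives
$$\sum_j|e^{-\Psi_{ij}}-e^{-X_{ij}}|\le4\eta\sigma_i+2\eta\le6\eta\sigma_i.\tag{6}$$
In particular, $\sum_je^{-\Psi_{ij}}\le2\sigma_i$.

**Small phases.** Round each $\omega_cw_{ja}$ to an adjacent integer, independently and without bias. Let $\varphi_{jac}$ be $\omega_cw_{ja}$ minus that integer, and set $\theta^{(c)}_{ij}=\sum_a\delta_{ia}\varphi_{jac}$. Then $\theta^{(c)}\equiv\omega_cX'\pmod1$ and $|\theta^{(c)}|\le L$.

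Call $(i,j)$ *bad* if $|\theta^{(c)}_{ij}|>g$ for some $c$. By Hoeffding's inequality, this has probability at most $2Te^{-2g^2/L}\le\eta$.

Let $P$ be the degree-$J$ Taylor polynomial of $\cos(2\pi\theta)$. Since $J\equiv2\pmod4$, every real $\theta$ satisfies
$$0\le\cos(2\pi\theta)-P(\theta)\le\frac{(2\pi\theta)^{J+2}}{(J+2)!}.$$
For $|\theta|\le g$, the right side is at most $2^{-J}\le\eta/\Gamma$. Hence the matrix
$$\widetilde\Psi=\frac\Gamma T\sum_{c=1}^T\big(1-P(\theta^{(c)})\big)$$
satisfies $\widetilde\Psi\ge\Psi$ everywhere, and $\widetilde\Psi\le\Psi+\eta$ on pairs that are not bad.

Each entry of $\widetilde\Psi$ is a polynomial of degree at most $J$ in $(\delta_{ia})_a$, with coefficients depending only on $j$. So its rank is at most $\binom{L+J}J$. Since $\sum_{\ell\le J}x^\ell/\ell!\le e^J(1+x/J)^J$ for $x\ge0$, its entries are at most
$$W:=2\Gamma e^J(1+2\pi L/J)^J.$$

**All rows at once.** By Markov's inequality, with probability at least $1/2$ the bad pairs in row $i$ have total $e^{-\Psi}$-weight at most $4\eta\sigma_i$. So there are $\lceil\log_2n\rceil+1$ roundings such that each row succeeds under one of them. Take each row of $\widetilde\Psi$ from a successful rounding. This multiplies the rank by $O(\log n)$ and gives
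$$\sum_j|e^{-\widetilde\Psi_{ij}}-e^{-\Psi_{ij}}|\le2\eta\sigma_i+4\eta\sigma_i.\tag{7}$$

**The power.** Let $p$ be the smallest even integer that is at least $W^2/\eta$, and put $\widetilde A=(1-\widetilde\Psi/p)^{\circ p}$. For $0\le v\le p$,
$$(1-v^2/p)e^{-v}\le(1-v/p)^p\le e^{-v}.$$
So row $i$ of $\widetilde A$ is within $2\eta\sigma_i$ of row $i$ of $e^{-\widetilde\Psi}$ in $\ell_1$. With Eqs. (6) and (7), its distance from row $i$ of $e^{-X}$ is at most $14\eta\sigma_i=\epsilon\sigma_i/2$. Fact A.2 bounds the error. The size bound holds because $\Gamma$, $1/\eta$ and $\log n$ are all at most $e^{O(J)}$. ∎

### D.2 Main Result

*Proof of Theorem 1.6.* **Proof of Part 1.** Choose a constant $0<\gamma\le1/2$, independent of $\tau$, so small that $N=\lfloor n^\gamma\rfloor$ satisfies $\epsilon\le N^{-3}$ and $B':=\lfloor N^{1/24}\rfloor\le B$ for large $n$. Use the input of Theorem B.3 for $B'$ and $N$. Since $k\ge50$, either
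$$(2mr)^{6\tau}>\sqrt N\qquad\text{or}\qquad p^\tau=\Omega\big(N^{1/12-1/25}/\tau^2\big).$$
In both cases the size is $n^{\Omega(1/\tau)}$.

**Proof of Part 2.** Apply Theorem C.2 with $u=t^2$ and $2\le t\le\log\log n$. Then $L=O(t^2)$ and $b=n^{O(1/t^2)}$. This gives $m=t^{O(t)}$ and $r,p\le n^{O(1/t)}$. The overlap is at most $m$. For a large constant $\tau$, take $t=\Theta(\log\tau/\log\log\tau)$. If $\tau\to\infty$, let $t\to\infty$ slowly.

**Proof of Part 3.** In Lemma D.1 we have $L=O(\log n)$ and $\lambda=o(\log n)$. So $J=o(\log n)$, and therefore $J\log(2+L/J)=o(\log n)$. ∎

## E Feature Maps Fixed in Advance

The following proof adapts the chaining argument of [Opa26].

**Theorem E.1.** *Let $n$ be even, $d\ge2$ and $k=\lfloor d/2\rfloor$. Let*
$$f(x,y)=\sum_{h=1}^m\langle\phi_h(x),\psi_h(y)\rangle^{p_h},$$
*where $\phi_h,\psi_h:\mathbb R^d\to\mathbb R^r$ are arbitrary and each $p_h\le p$ is a positive even integer. If the matrix $(f(Q_{i,*},K_{j,*}))_{ij}$ has error at most $0.1$ on every $B$-bounded input, then*
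$$p\ge\frac{B^2}{225\,(2mr)^{2/k}\log_2(2mr)}.$$

*Proof.* Put $\rho=(2mr)^{-1/k}/5$ and $\Delta=B^2\rho^2/9$. We must show that $\Delta\le p\log_2(2mr)$, so we may assume $\Delta\ge1$.

A ball of radius $\rho\sqrt k$ in $\mathbb R^k$ has volume at most $(\sqrt{2\pi e}\,\rho)^k<1/(2mr)$. So $[0,1]^k$ contains $2mr$ points at pairwise distance at least $\rho\sqrt k$. Map each such point $\theta$ to
$$x=B(\cos\theta_1,\sin\theta_1,\dots,\cos\theta_k,\sin\theta_k),$$
adding a zero coordinate if $d$ is odd. We have $1-\cos v\ge v^2/3$ on $[-1,1]$ and $k\ge d/3$. Distinct images $x,x'$ therefore satisfy $\langle x,x-x'\rangle/d\ge\Delta$.

Suppose $y,y'\in[-B,B]^d$ satisfy $\langle x,y-y'\rangle/d\ge1$. Consider the query $x$ with $n/2$ copies of each key. Softmax gives the copies of $y$ total weight at least $e/(1+e)$. The approximation gives them at least $e/(1+e)-0.05>2/3$, so $f(x,y)>2f(x,y')$. Cutting the segment from $x'$ to $x$ into $\lfloor\Delta\rfloor$ equal steps yields
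$$f(x,x)>2^{\lfloor\Delta\rfloor}f(x,x')\ge0.$$

For each $x$, some term contributes at least $f(x,x)/m$. At least $r+1$ points share the same such term $h$. On $r+1$ of these points, consider the matrix with entries
$$\frac{\langle\phi_h(x),\psi_h(x')\rangle}{\langle\phi_h(x),\psi_h(x)\rangle}.$$
It has unit diagonal, and its other entries are at most $(m2^{-\lfloor\Delta\rfloor})^{1/p_h}$ in absolute value. Its rank is at most $r$, so it is not strictly diagonally dominant. Some off-diagonal entry thus has absolute value at least $1/r$. This gives $2^{\lfloor\Delta\rfloor}\le mr^p$, and hence $\Delta\le p\log_2(2mr)$. ∎
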